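# A Short Proof of NP-Completeness for Extended Boolean Matrix Decomposition over Input Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Extended Boolean matrix decomposition (EBMD) asks for $k$ columns of a Boolean matrix from which all columns can be rebuilt, with at most $t$ errors in total, by set union followed by set difference. Lu, Vaidya, Atluri and Hong showed that this problem is NP-complete, using Miettinen's hardness theorem for Boolean column decomposition. We give a proof of a few lines that starts directly from minimum cover. Its only device is to accompany each set by its complement, marked with one new element. The proof works with $t=0$, so it also covers both variants in which one type of error is forbidden, one of which those authors left open. A similar argument shows that the three corresponding problems with prescribed concepts are NP-complete. One of these had been claimed to be polynomially solvable.**

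## I. Introduction

A Boolean matrix can be read as a list of sets, one for each column. In the EBMD model of Lu et al. [3], a few columns are selected as *concepts*. Each column is then described by including some concepts and excluding others. For example, let

$$
A=\left(\begin{array}{ccc|ccc}
1&0&1&0&1&0\\
1&1&0&0&0&1\\
0&1&1&1&0&0\\ \hline
0&0&0&1&0&0\\
0&0&0&0&1&0\\
0&0&0&0&0&1
\end{array}\right). \tag{1}
$$

The third column is not needed as a concept, because $A_3=(A_1\cup A_2)\setminus A_6$.

The main theorem of [3], Theorem 1 there, states that the decision version of EBMD is NP-complete. Its proof pads the matrix so that exclusion becomes too expensive to use. What remains is the union-only problem, whose hardness is a separate theorem of Miettinen [5].

We instead make exclusion do the work, and matrix (1) already shows how. Each column on the right contains an element found in no other column. It must therefore be a concept, and it can help another column only by being excluded. Excluding it cuts the set of the first three rows down to the matching column on the left. So the left columns that we select need only cover those three rows, which is a minimum cover problem.

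The resulting proof has no padding, no counting of errors and no intermediate problem. Its only outside ingredient is the NP-completeness of minimum cover. It also gives a stronger statement, since hardness holds when no errors are allowed.

Section II discusses earlier work, and Section III gives the definitions. Section IV proves the main theorem and then treats the variants. Section V concludes.

## II. Related Work

With unions only and arbitrary concepts, exact decomposition is the set basis problem, which Stockmeyer [8] proved NP-complete. Miettinen [5] required the concepts to be input columns and proved NP-completeness of the resulting problem, BCX, in which the error bound is part of the input. Miettinen and Neumann [6] survey the area, including the standard observation that hardness at zero error rules out approximation.

The closest work is that of Lu et al. [3], who introduced EBMD. They transform a BCX instance with error bound $t$ by adding $2t$ rows of ones. This is the only earlier proof of the main theorem known to us. It cannot give hardness at $t=0$, because exact BCX is easy: up to duplicates, the nonempty columns that are not unions of smaller columns are both necessary and sufficient as concepts. EBMD was later applied to role mining [4], [9]. We have not consulted the full texts of those two papers, and our comparisons are with [3].

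Forcing a set into a solution by giving it a private element is a standard device. So is charging for a set through a private element, which is how set cover embeds in the red-blue set cover problem of Carr et al. [1]. The first half of our Theorem 2 adapts that embedding. Nadisic et al. [7] reduce set cover to another column selection problem, sparse separable nonnegative matrix factorization. There too, a solution consists of auxiliary columns together with the columns of a cover. Our contribution to the main theorem is the use of marked complements as the auxiliary columns.

## III. EBMD

We identify a Boolean column with the set of rows in which it has a 1, and write $A_j$ for the $j$th column of $A$.

*Definition 1 ($\odot$ operator [3]):* For $C\in\{0,1\}^{m\times k}$ and $X\in\{-1,0,1\}^{k\times n}$, the $j$th column of $C\odot X$ is

$$\bigcup_{i:\,x_{ij}=1}C_i\ \setminus \bigcup_{i:\,x_{ij}=-1}C_i .$$

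The columns of $C$ are the *concepts*. Column $j$ *includes* $C_i$ if $x_{ij}=1$ and *excludes* it if $x_{ij}=-1$.

An *error* is a cell in which $A$ and $C\odot X$ differ, so the number of errors is $\|A-C\odot X\|_1$. It is a *1-0 error* if $A$ has a 1 in that cell, and a *0-1 error* otherwise.

### A. Problems

*Problem 1 (Decision EBMD):* Given $A\in\{0,1\}^{m\times n}$ and nonnegative integers $k$ and $t$, are there a submatrix $C$ formed by $k$ columns of $A$ and a matrix $X\in\{-1,0,1\}^{k\times n}$ with $\|A-C\odot X\|_1\le t$?

*Problem 2 (Decision EBU, extended basis usage):* Given $A\in\{0,1\}^{m\times n}$, $C\in\{0,1\}^{m\times k}$ and a nonnegative integer $t$, is there $X\in\{-1,0,1\}^{k\times n}$ with $\|A-C\odot X\|_1\le t$?

Each problem has a *1-0 error free* and a *0-1 error free* variant, in which errors of the named type are forbidden. All six problems are in NP, since the pair $(C,X)$ is a certificate of polynomial size and its errors can be listed in polynomial time.

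The displayed problem statements in [3] call $X$ Boolean or binary and, for EBMD, take the columns of $C$ from $X$. These are misprints. We follow the definitions, discussion and proofs of that paper, where $X$ has entries in $\{-1,0,1\}$ and the EBMD concepts are columns of $A$.

## IV. Computational Complexity

Our reductions start from the following problem, proved NP-complete by Karp [2].

*Problem 3 (Minimum Cover):* Given finite sets $S_1,\dots,S_p$ with union $U$, and a positive integer $q\le p$, is $U$ the union of at most $q$ of these sets?

As $q\le p$, we may replace "at most $q$" by "exactly $q$". Throughout, $Z=\{z_1,\dots,z_p\}$ is a set of $p$ new elements, and matrix rows are indexed by $U\cup Z$.

**Theorem 1:** *The decision EBMD problem is NP-complete, even when $t=0$.*

*Proof.* The problem is in NP. Given a minimum cover instance, put

$$T_j=(U\setminus S_j)\cup\{z_j\},\qquad j=1,\dots,p.$$

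Let $A$ have the columns $S_1,\dots,S_p,T_1,\dots,T_p$, and set $k=p+q$ and $t=0$. This takes polynomial time.

Suppose that $q$ of the sets $S_i$ cover $U$. Take them and all the $T_j$ as concepts. Each $T_j$ represents itself. Each $S_j=U\setminus T_j$ is obtained by including the cover and excluding $T_j$.

Conversely, suppose that $p+q$ concepts rebuild $A$ exactly. Only the column $T_j$ contains $z_j$, so every $T_j$ is a concept, and the remaining $q$ concepts are among the $S_i$. No column $S_i$ includes a concept $T_j$, because no other concept could remove $z_j$. Hence every $S_i$ lies in the union of the remaining $q$ concepts, and these cover $U$. □

This completes the proof of the main theorem. The rest of the section deals with the variants and is not needed for it.

**Corollary 1:** *For every fixed $t\ge 0$, the decision EBMD problem and both of its error free variants are NP-complete. Unless $P=NP$, for none of the three can the minimum number of errors be approximated within any factor in polynomial time.*

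*Proof.* The three problems coincide at $t=0$. For a fixed $t>0$, repeat each row of $A$ so that it occurs $t+1$ times. This multiplies the number of errors of every solution by $t+1$, so only exact solutions meet the bound $t$. Finally, an approximation algorithm must achieve zero errors whenever the optimum is zero, and would thus decide the case $t=0$. □

The 1-0 error free case recovers Theorem 2 of [3]. The 0-1 error free case is the one left open there. (The sentence that poses the question says "1-0", but that case is settled earlier in the same section.)

We turn to the problems with prescribed concepts.

**Theorem 2:** *The decision EBU problem and both of its error free variants are NP-complete, even when $A$ has a single column.*

*Proof.* The problems are in NP. Given a minimum cover instance, take the concepts $C_j=S_j\cup\{z_j\}$ and set $t=q$. For any solution, let $I$ be the set of indices of the included concepts. The rebuilt column contains $z_j$ exactly when $j\in I$.

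For EBU and 1-0 error free EBU, let the single column be $U$. Including the concepts of a cover of size $q$ gives $q$ errors, all of type 0-1. Conversely, any solution makes $|I|$ errors on $Z$, and one more for each element of $U$ missed by the sets $S_j$ with $j\in I$. These sets, together with one set for each missed element, form a cover whose size is at most the number of errors.

For 0-1 error free EBU, let the single column be $Z$. Excluding the concepts of a cover of size $q$ and including all the others gives $q$ errors, all of type 1-0. Conversely, in a solution without 0-1 errors, each $S_j$ with $j\in I$ lies in the union of the excluded sets, whose indices are outside $I$. So the sets $S_j$ with $j\notin I$ cover $U$. There are $p-|I|$ of them, which is the number of errors. □

The first half recovers Theorems 3 and 5 of [3]. It also gives their Theorem 4, on extended red-blue set cover: color $U$ blue and $Z$ red, and ask that fewer than $q+1$ red elements be covered.

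The second half shows that Theorem 6 of [3], which places 0-1 error free EBU in polynomial time, is false unless $P=NP$. The algorithm given there never excludes a concept that meets the target column, although doing so can help. Take the target $\{b_1,b_2\}$ and the concepts $\{b_1,r\}$ and $\{b_2,r\}$. The algorithm returns the empty set, with two errors. However, $\{b_1,r\}\setminus\{b_2,r\}=\{b_1\}$ has only one error, and it is of type 1-0.

## V. Conclusion

Adding a marked complement for each set turns minimum cover into exact EBMD. This proves the main theorem of [3] without using the hardness of BCX, and strengthens it to every fixed error bound. Together with Theorem 2, it shows that the decision versions of all six problems of [3] are NP-complete.
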